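# HOW FAST PERSONALIZATION REMOVES CONSENSUS ERROR: TIGHT CONVEX RATES FOR LONG LOCAL RUNS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine the worst-case consensus error of Local SGD with additive personal models on $L$-smooth convex objectives. We consider plain averaging, a personalization parameter $\alpha\in[0,1]$, a constant step-size $\eta\le 1/((1+\alpha)L)$, and $R$ rounds of $K$ local steps. Let $D$ be the initial distance to a solution in the algorithm's natural norm, and let $\sigma^2$ bound the gradient variance. Averaged over the second half of training, the consensus error is $O\big(D^2/(R(1+\alpha R))+\eta^2K\sigma^2\big)$. This is tight when $\eta LK\ge1$.

Individual rounds can be worse. For sufficiently large $\eta LK$, we construct two noiseless objectives with a common minimizer whose consensus error spikes in the last round by a factor of order $\log^2\min\{R,1/\alpha\}$. The error of the final model does the same. We prove matching noiseless upper bounds. In particular, the last iterate of ordinary local gradient descent, with a common minimizer and long enough local runs, has worst-case error $\Theta(LD^2\log^2R/R)$.

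## 1 INTRODUCTION

In collaborative learning, each of $M$ machines wants a model that is good for its own objective $F_m$. Federated methods usually train one shared model by alternating local updates with averaging. The local copies drift apart between averages. Their mean squared spread, the *consensus error*, enters most analyses of these methods (Woodworth et al., 2020; Patel et al., 2025; 2026).

The paper *Personalization Mitigates the Perils of Local SGD for Heterogeneous Distributed Learning*, henceforth PMP, gives each machine an additive personal model and solves

$$\min_{w,\theta_1,\dots,\theta_M}\ \frac1M\sum_{m\in[M]}F_m(w+\theta_m).\tag{1}$$

Its Proposition 1 and Figure 2 exhibit a pair of quadratics whose consensus error shrinks in every round. Its Theorem 2 bounds the convex optimization error in terms of the consensus error. PMP leaves open how to control that quantity on general convex objectives.

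This raises two questions. **(I)** How fast does personalization remove consensus error in the worst case? **(II)** Does the improvement come in every round? Our contributions are the following.

- We answer (I) with a tight bound for a typical round (Section 3.1). Without noise, the decay changes from $1/R$ to $1/(\alpha R^2)$ after $1/\alpha$ rounds. The bound needs no similarity between the machines' gradients or Hessians.
- We answer (II) negatively with our main construction (Section 3.2). With enough local steps, the last round can be worse by a factor of order $\log^2\min\{R,1/\alpha\}$, even with exact gradients and identical optima.
- We show that, with exact gradients, this factor is the largest possible. It is absent for quadratics.

**Notation.** The symbols $\preceq,\succeq,\equiv$ compare scalars up to universal constants. We write $t_+=\max\{t,0\}$ and, with $1/0=\infty$,

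$$\rho:=\frac1{R(1+\alpha R)},\qquad \ell:=1+\log\min\{R,1/\alpha\}.$$

## 2 SETTING AND PRELIMINARIES

**Function class.** The objectives are defined on a Euclidean space of arbitrary finite dimension.

**Assumption 1** (Regularity). *Each $F_m$ is convex and $L$-smooth, and has a minimizer $v_m^\star$.*

**Assumption 2** (Distance to a solution). *There is a $w^\star$ such that*

$$\|w^\star\|^2+\frac1{\alpha M}\sum_{m}\|v_m^\star-w^\star\|^2\le D^2.$$

*For $\alpha=0$, this means that the objectives have a common minimizer of norm at most $D$.*

**Remark.** *For $\alpha>0$, some finite $D$ always exists. Under PMP's assumptions, the optima have norm at most $B$ and mean squared spread at most $\zeta_\star^2/L^2$. Taking $w^\star$ to be their mean allows $D^2=B^2+\zeta_\star^2/(\alpha L^2)$. Our lower bounds have $\zeta_\star=0$, so $D=B$ is valid for them.*

**Oracle and communication model.** Each query returns an unbiased gradient with variance at most $\sigma^2$, using a fresh sample drawn independently on each machine. There are $R\ge2$ rounds, with $K\ge1$ queries per machine in each. The error of an output $\hat v=(\hat v_1,\dots,\hat v_M)$ is

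$$\mathcal E(\hat v):=\frac1M\sum_m\big(F_m(\hat v_m)-F_m(v_m^\star)\big).$$

| Method and output | Error |
|---|---|
| Local GD (Patel et al., 2024) | $\Omega(LB^2/R)$ |
| Personalized local GD (Hanzely et al., 2021, as tabulated in PMP) | $O(MLB^2/R)$ |
| Algorithm 1, tail average, $K\ge2$ (**Corollary 1, Proposition 1**) | $\Theta\big(\frac{LB^2}{KR}+\frac{LB^2}{R(1+\alpha R)}\big)$ |
| Algorithm 1, last model, large $K$ (**Theorems 2 and 3**) | $\Theta\big(\frac{\ell^2LB^2}{R(1+\alpha R)}\big)$ |

Table 1: Noiseless convex rates with a common minimizer of norm at most $B$. The last two rows use $\eta=1/((1+\alpha)L)$ and even $M$.

## 3 PERSONALIZED LOCAL SGD AND ITS CONSENSUS ERROR

We study PMP's algorithm with outer step-size one, the setting of its Theorem 2 and Proposition 1. **Throughout, $\alpha\in[0,1]$ and $0<\eta\le1/((1+\alpha)L)$.**

---

**Algorithm 1** Local SGD with additive personal models

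1. Set $w^m=\theta^m=0$ on every machine.
2. In each round $r=1,\dots,R$:
   - Each machine repeats the following $K$ times. It draws a stochastic gradient $g$ at $w^m+\theta^m$, then sets $w^m\leftarrow w^m-\eta g$ and $\theta^m\leftarrow\theta^m-\alpha\eta g$.
   - Every $w^m$ is replaced by $\bar w:=\frac1M\sum_nw^n$.

---

Setting $\alpha=0$ gives ordinary Local SGD. After $k$ local steps of round $r$, before averaging, the consensus error is

$$\xi_{r,k}:=\frac1M\sum_m\|w^m-\bar w\|^2,\qquad \xi_r:=\xi_{r,K}.$$

We call $(\bar w+\theta^m)_m$ the *synchronized model* at that step. Let $\hat v^{\rm last}$ be the final one, which is PMP's Option I. Let $\hat v^{\rm tail}$ be their average over the steps of the rounds in $\mathcal T:=\{\lfloor R/2\rfloor+1,\dots,R\}$. This is a tail-averaged form of PMP's Option II.

Bietti et al. (2022) analyze the additive model without local steps. Hanzely et al. (2021) allow local steps and obtain an optimization term of order $1/R$. Without personalization, Patel et al. (2024) show that $LB^2/R$ is unavoidable even with a common minimizer. The sharper analyses of Patel et al. (2025; 2026) gain from similarity of the Hessians.

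General fixed-point theory bounds the squared residual of an averaged nonexpansive iteration by $O(1/R)$ (Cominetti et al., 2014). The faster rate for gradient descent cannot be applied directly, because several local steps need not form a gradient step on any function (Charles & Rush, 2021).

### 3.1 A TYPICAL ROUND

**Theorem 1** (Averaged Consensus Error). *Under Assumptions 1 and 2,*

$$\frac1{|\mathcal T|}\sum_{r\in\mathcal T}\max_{k\le K}\mathbb E\,\xi_{r,k}\preceq\rho D^2+\eta^2K\sigma^2.$$

**Corollary 1** (Convergence). *Under the same assumptions,*

$$\mathbb E\,\mathcal E(\hat v^{\rm tail})\preceq\frac{D^2}{\eta KR}+\eta\sigma^2\Big(\alpha+\frac1M\Big)+L\eta^2K\sigma^2+\rho LD^2.$$

*With $\alpha=1/M$ and a tuned $\eta$, this gives*

$$\mathbb E\,\mathcal E(\hat v^{\rm tail})\preceq\frac{LD^2}{KR}+\frac{\sigma D}{\sqrt{MKR}}+\frac{(L\sigma^2D^4)^{1/3}}{K^{1/3}R^{2/3}}+\frac{LD^2}{R(1+R/M)}.\tag{2}$$

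When $\zeta_\star\le LB/\sqrt M$, we can take $D\equiv B$. Then (2) has the form proposed in PMP's Conjecture 1, with explicit remainder terms. The next result shows that the last term is present even at $\zeta_\star=0$, however many local steps are taken.

**Proposition 1** (Quadratics).

*(a) Let $M$ be even, $\eta LK\ge1$, $B>0$ and $\sigma\ge0$. There are $L$-smooth convex quadratics with the same unique minimizer, of norm $B$, and an oracle of variance at most $\sigma^2$, such that*

$$\mathbb E\,\xi_r\succeq\rho B^2+\eta^2K\sigma^2\quad\text{for every }r\le R.$$

*Moreover, every convex combination $\hat v$ of the synchronized models has $\mathcal E(\hat v)\succeq B^2/(\eta KR)+\rho LB^2$.*

*(b) If $\sigma=0$ and the objectives are quadratics satisfying Assumptions 1 and 2, then $\xi_R\preceq\rho D^2$.*

### 3.2 THE LAST ROUND

Quadratics are thus the worst case for a typical round, and their last round obeys the same bound. General convex objectives behave differently.

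**Theorem 2** (A Spike in the Consensus Error). *For every $R\ge2$ and $\alpha\in[0,1]$ there is a finite $\Lambda$ with the following property. Let $M$ be even, $B>0$, $\sigma=0$ and $\eta LK\ge\Lambda$. There are twice-differentiable, $L$-smooth convex objectives in dimension $2R+6$, with the same unique minimizer, of norm $B$, such that*

$$\xi_R\succeq\ell^2\rho B^2\qquad\text{and}\qquad\mathcal E(\hat v^{\rm last})\succeq\ell^2\rho LB^2.$$

By Theorem 1, some round of this same run has consensus error $O(\rho B^2)$. The consensus error therefore grows by a factor of order $\ell^2$ during training. For $\alpha=1/M$ and $R\ge M$, this factor is of order $\log^2M$.

**Theorem 3** (Matching Upper Bound). *Under Assumptions 1 and 2 with $\sigma=0$, for every $K$,*

$$\xi_R\preceq\ell^2\rho D^2,\qquad \mathcal E(\hat v^{\rm last})\preceq\frac{D^2}{\eta KR}+\Big(L+\frac{\log R}{\eta K}\Big)\ell^2\rho D^2.$$

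*In particular, $\mathcal E(\hat v^{\rm last})\preceq\ell^2\rho LD^2$ when $\eta LK\ge R$.*

The closest known phenomenon is the single logarithm lost by the last iterate of the subgradient method (Shamir & Zhang, 2013; Harvey et al., 2019). Here the objectives are smooth, and the loss is a squared logarithm. Personalization caps the logarithm at about $\log(1/\alpha)$.

### 3.3 WHERE OVER-PARAMETERIZATION ENTERS

PMP attributes the decay of consensus error to over-parameterization. Our proof makes this quantitative. Any disagreement $w^m-\bar w$ can be moved into $\theta^m$ without changing the loss. In the algorithm's norm, this move costs a factor $1/\sqrt\alpha$. It lets us use a Moreau envelope over synchronized states as part of a decreasing potential, which produces the rate $1/(\alpha R^2)$.

The spike develops on shorter time scales than $1/\alpha$. In the hard instance, a long local run imitates a sequence of reflections. These carry a pulse along a chain of constraints, one link per round. When $k$ rounds remain, the pulse increases the disagreement by order $1/k$. The increments add up to a logarithm, while Hardy's inequality keeps the initial distance small.

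## 4 CONCLUSION AND DISCUSSION

With plain averaging, a constant step-size and long local runs, we have determined the noiseless consensus error up to constants, both in a typical round and in the last one.

Three restrictions remain. First, our construction needs $\Lambda$ at least exponential in $R$, and the size of the spike for moderate $K$ is open. Second, we bound the last round only without noise. Third, the lower bounds on $\mathcal E$ concern synchronized outputs. They do not refute PMP's Conjecture 1, which allows any output and any hyperparameters.

## A MISSING DETAILS FROM SECTION 2

We use a weighted norm, following Bietti et al. (2022) and PMP. For a state $x=(w^m,\theta^m)_m$, put

$$\|x\|^2=\frac1M\sum_m\Big(\|w^m\|^2+\frac{\|\theta^m\|^2}{\alpha}\Big),\qquad f(x)=\mathcal E\big((w^m+\theta^m)_m\big).$$

When $\alpha=0$, omit the personal coordinates.

In this norm, $f\ge0$ is convex and $L'$-smooth with $L'=(1+\alpha)L$. Its gradient is $(\nabla F_m,\alpha\nabla F_m)_m$. A local step on all machines is therefore an SGD step on $f$, with step-size $\eta\le1/L'$ and variance at most $2\sigma^2$. Exact gradient steps of this size are nonexpansive and do not increase $f$.

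Averaging is the orthogonal projection $\Pi$ onto $\mathcal C=\{w^1=\dots=w^M\}$. The consensus error of $x$ is its squared distance to $\mathcal C$. Assumption 2 provides $x^\star\in\mathcal C$ with $f(x^\star)=0$ and $\|x^\star\|\le D$.

Round $r$ starts at $x_{r-1}\in\mathcal C$, visits $x_{r,1},\dots,x_{r,K}=:y_r$, and ends at $x_r=\Pi y_r$. Let $\tilde x_{r,k}$ and $\tilde y_r$ be the corresponding exact gradient iterates started from $x_{r-1}$. Define $\tau=2\eta K$, $V=4\eta^2K\sigma^2$, and

$$\phi_r=2\eta\sum_{k=1}^K\mathbb Ef(x_{r,k}),\qquad g_r=\tau\,\mathbb Ef(\tilde y_r),\qquad d_r=\mathbb E\|\tilde y_r-x_{r-1}\|^2.$$

**Lemma 1.** *For $u\in\mathcal C$ determined before round $r$,*

$$\mathbb E\|x_r-u\|^2+\mathbb E\xi_r+\phi_r\le\mathbb E\|x_{r-1}-u\|^2+\tau\mathbb Ef(u)+V.\tag{3}$$

*For every $u$, pointwise,*

$$\|\tilde y_r-u\|^2+\tau f(\tilde y_r)\le\|x_{r-1}-u\|^2+\tau f(u).\tag{4}$$

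*For every $k\le K$,*

$$\mathbb E\|x_{r,k}-\tilde x_{r,k}\|^2\le V/2,\qquad \mathbb E\xi_{r,k}\le\mathbb E\|x_{r,k}-x_{r-1}\|^2\le8d_r+V.\tag{5}$$

*Proof.* Consider a step $x^+=x-\eta(\nabla f(x)+\varepsilon)$. Smoothness and convexity give

$$f(x^+)-f(u)\le\langle\nabla f(x),x^+-u\rangle+\tfrac{L'}2\|x^+-x\|^2.$$

Multiply by $2\eta$, substitute $\eta\nabla f(x)=x-x^+-\eta\varepsilon$, and use $\eta L'\le1$. This yields

$$\|x^+-u\|^2+2\eta\big(f(x^+)-f(u)\big)\le\|x-u\|^2-2\eta\langle\varepsilon,x^+-u\rangle.\tag{6}$$

If $u$ is determined before the step, the last term has mean $2\eta^2\mathbb E\|\varepsilon\|^2\le V/K$. Summing over the round and using $\|y_r-u\|^2=\|x_r-u\|^2+\xi_r$ gives (3). Summing with $\varepsilon=0$ and using monotonicity of $f$ gives (4).

Since gradient steps are nonexpansive and the noise is centered, $\mathbb E\|x_{r,k}-\tilde x_{r,k}\|^2$ grows by at most $2\eta^2\sigma^2$ per step. Finally, (6) with $\varepsilon=0$ and $u=\tilde y_r$ shows that $\|\tilde x_{r,k}-\tilde y_r\|$ is nonincreasing in $k$. Hence $\|\tilde x_{r,k}-x_{r-1}\|\le2\|\tilde y_r-x_{r-1}\|$, and (5) follows. ∎

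## B MISSING DETAILS FROM SECTION 3

### B.1 PROOF OF THEOREM 1

**A first bound.** Summing (3) with $u=x^\star$ gives, for every $n$,

$$\mathbb E\|x_n-x^\star\|^2+\sum_{r\le n}(\mathbb E\xi_r+\phi_r)\le D^2+nV.\tag{7}$$

Let $b=\mathbb E\|x_r-\tilde y_r\|^2$. By (5), $b\le2\mathbb E\xi_r+V$. Applying (4) in round $r+1$ with $u=\tilde y_r$ gives

$$\mathbb E\|\tilde y_{r+1}-\tilde y_r\|^2+g_{r+1}\le b+g_r.$$

Also $\frac12d_{r+1}\le\mathbb E\|\tilde y_{r+1}-\tilde y_r\|^2+b$. Therefore

$$g_{r+1}+\tfrac12d_{r+1}\le g_r+4\mathbb E\xi_r+2V.\tag{8}$$

Taking $u=x^\star$ in (4) shows that $g_1\le D^2$ and $d_1\le4D^2$. Summing (8) and using (7), we obtain

$$\sum_{r\le n}d_r\preceq D^2+nV.\tag{9}$$

Together with (5), this proves the theorem when $\alpha R\le1$.

**A decreasing potential.** For $\alpha>0$, define the linear map

$$Jx=(\bar w,\ \theta^m+w^m-\bar w)_m.$$

It maps into $\mathcal C$, fixes $\mathcal C$, and preserves $f$. Moreover,

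$$\|Jx\|\le\|\Pi x\|+\alpha^{-1/2}\|x-\Pi x\|\le\sqrt{2/\alpha}\,\|x\|.$$

We use a Moreau envelope as a potential, an idea from Davis & Drusvyatskiy (2019), here restricted to $\mathcal C$:

$$\Phi_r=\mathbb E\min_{u\in\mathcal C}\Big\{\|x_r-u\|^2+\frac{256}\alpha\tau f(u)\Big\}.$$

Test the minimum in $\Phi_{r-1}$ at $u=Jx_{r,k}$ and average over $k$. Since $x_{r-1}-Jx_{r,k}=J(x_{r-1}-x_{r,k})$, inequality (5) gives

$$\Phi_{r-1}\le\frac{256}\alpha\Big(\phi_r+\frac{d_r}{16}+V\Big).\tag{10}$$

Now let $u$ be the minimizer in $\Phi_{r-1}$. By (10), $\tau\mathbb Ef(u)\le\phi_r+d_r/16+V$. Testing $\Phi_r$ at this $u$ and applying (3) gives

$$\Phi_r\le\Phi_{r-1}-\mathbb E\xi_r+\frac{d_r}{16}+2V.$$

Add four times this inequality to (8). With $\Psi_r=4\Phi_{r-1}+g_r+d_r/4$, we get

$$\Psi_{r+1}+\tfrac14d_{r+1}\le\Psi_r+10V.\tag{11}$$

Averaging (4) over $u=x_{r,k}$ gives $g_r\le\phi_r+8d_r+V$. Combining this with (7), (9) and (10) yields

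$$\sum_{r\le n}\Psi_r\preceq(D^2+nV)/\alpha.\tag{12}$$

So some $r_0\le\lfloor R/2\rfloor$ has $\Psi_{r_0}\preceq(D^2/R+V)/\alpha$. Summing (11) from $r_0$ gives

$$\frac1{|\mathcal T|}\sum_{r\in\mathcal T}d_r\preceq\frac{D^2}{\alpha R^2}+\frac V{\alpha R}+V.$$

With (5), this proves the theorem when $\alpha R>1$. ∎

### B.2 PROOF OF COROLLARY 1

For a local step $x\to x^+$, write $\bar x=\Pi x$, $\bar x^+=\Pi x^+$ and $\xi=\|x-\bar x\|^2$. Smoothness, convexity and Pythagoras give

$$f(\bar x^+)\le\langle\Pi\nabla f(x),\bar x^+-x^\star\rangle+\tfrac{L'}2\big(\|\bar x^+-\bar x\|^2+\xi\big).$$

The projected noise has variance at most $\sigma^2(\alpha+1/M)$. The calculation leading to (6) now gives

$$\mathbb E\|\bar x^+-x^\star\|^2+2\eta\mathbb Ef(\bar x^+)\le\mathbb E\|\bar x-x^\star\|^2+\eta L'\mathbb E\xi+2\eta^2\sigma^2(\alpha+1/M).\tag{13}$$

Averaging leaves $\bar x$ unchanged, so (13) can be summed across rounds. We claim that

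$$\mathbb E\|x_{\lfloor R/2\rfloor}-x^\star\|^2\preceq D^2+\eta LKRV+\eta^2KR\sigma^2(\alpha+1/M).$$

If $\eta LK\ge1$, this follows from (7). Otherwise, sum (13) over the first half of training and use (5) and (9).

Now sum (13) over the rounds in $\mathcal T$. The claim, Theorem 1 and Jensen's inequality give the first bound. For (2), take

$$\eta=\min\Big\{\frac1{2L},\ \frac{D\sqrt M}{\sigma\sqrt{KR}},\ \Big(\frac{D^2}{L\sigma^2K^2R}\Big)^{1/3}\Big\}.\qquad∎$$

### B.3 PROOF OF PROPOSITION 1

**Conventions for both lower bounds.** We use two machines and duplicate them for even $M$. We put the common minimizer at the origin and start at a point $v_0$. A translation restores the initialization of Algorithm 1. The gradients will be positively homogeneous, so we can rescale $v_0$ to have norm $B$. If $\|v_0\|^2\preceq1/\rho$, this multiplies squared distances and losses by a factor $\succeq\rho B^2$.

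We may afterwards replace $F_m$ by $(1-\epsilon)F_m+\frac{\epsilon L}2\|\cdot\|^2$. This makes the minimizer unique. For small $\epsilon$, it changes the finitely many iterates and their losses arbitrarily little.

Each model $v^m=w^m+\theta^m$ takes gradient steps of size $\gamma=(1+\alpha)\eta$. Suppose the models have moved by $\Delta_1,\Delta_2$ since the round began. With $\omega=\frac1{2(1+\alpha)}\in[\frac14,\frac12]$, their synchronized versions have moved by

$$(1-\omega)\Delta_1+\omega\Delta_2\quad\text{and}\quad\omega\Delta_1+(1-\omega)\Delta_2.\tag{14}$$

The consensus error is $\omega^2\|\Delta_1-\Delta_2\|^2$.

Both constructions use the parameters

$$\lambda=\sqrt{\tfrac18(\alpha+1/R)},\quad c=\sqrt{1-2\lambda^2},\quad n=(c,\lambda,\lambda),\quad\delta=\tfrac1{2R},\quad s_0=576\lambda R.$$

Then $\|n\|=1$, $c^2\ge\frac12$, $\alpha\le8\lambda^2$ and $s_0^2\equiv1/\rho$. Since $\gamma LK\ge1$, there is $\mu\in(0,L]$ with $1-(1-\gamma\mu)^K=\delta$. Bernoulli's inequality gives $\mu\ge\delta/(\gamma K)$. On $\mathbb R^3$, define

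$$Q(z,s,t)=\tfrac L2z^2+\tfrac\mu2s^2.$$

In both constructions, $s$ starts at $s_0$ and satisfies $s^+\ge(1-\delta)s$ in each round, where $+$ marks the value after the round. Throughout the $R$ rounds, therefore,

$$s\ge s_0/2,\qquad\lambda\delta s\ge144\lambda^2.\tag{15}$$

**Part (a).** Take $F_1(v)=\frac L2\langle n,v\rangle^2$ and $F_2=Q$. Nearly aligned quadratics also underlie the lower bound of Patel et al. (2024). Here the slow coordinate $s$ keeps them in disagreement despite personalization.

At the start of a round, write $H=-\langle n,v^1\rangle$ and $v^2=(z,s,t)$. Put $H_0=(1+2\alpha)/c$, so that $\omega cH_0=1-\omega$. Start from

$$v_0=\big(1,\ s_0,\ -s_0-(H_0+c)/\lambda\big).$$

Then $H=H_0$ and $z=1$. Since $1/\lambda^2\le8R$, we also have $\|v_0\|^2\preceq1/\rho$.

We show that $H\ge H_0$ and $z\ge1$ persist. Let $\kappa_k=1-(1-\gamma L)^k$. After $k$ local steps,

$$\Delta_1=\kappa_kHn,\qquad\Delta_2=-(\kappa_kz,\delta_ks,0),$$

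where $0\le\delta_k\le\delta_K=\delta$. By (14), the synchronized model of machine 2 has first coordinate

$$\big(1-(1-\omega)\kappa_k\big)z+\omega c\kappa_kH\ge1.$$

Its second coordinate is at least $(1-\delta)s$. At the end of the round,

$$\begin{aligned}H^+&=\big(1-(1-\omega)\kappa_K\big)H+\omega(c\kappa_Kz+\lambda\delta s)\\&\ge H_0-\omega\frac{(1+2\alpha)^2-c^2}{c}+\omega\lambda\delta s\ \ge\ H_0.\end{aligned}$$

The last step uses (15) and the bound $\sqrt2(8\alpha+2\lambda^2)\le94\lambda^2$ on the fraction.

Every convex combination of the synchronized models thus has $F_2\ge L/2+\mu s_0^2/8$. At the end of every round, the first coordinate of $\omega(\Delta_1-\Delta_2)$ is $\omega\kappa_K(cH+z)\ge\kappa_K\ge\frac12$. Rescaling proves the noiseless claims.

Finally, add a coordinate on which the objectives are flat and the oracle adds independent $\pm\sigma$ noise. It contributes $\eta^2K\sigma^2(1-1/M)$ to $\mathbb E\xi_r$.

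**Part (b).** We first record a fact valid for all objectives. Let $e_r=y_r-x_r$, so that $\xi_r=\|e_r\|^2$. In round $r$, the change in $\theta^m$ is $\alpha$ times the local change in $w^m$. After subtracting its mean over machines, it equals $\alpha$ times the $w^m$-component of $e_r$. Subtracting the mean cannot increase the norm, so

$$\alpha\Big\|\sum_{r=R}^{R+k-1}e_r\Big\|^2\le\|x_{R+k-1}-x_{R-1}\|^2.\tag{16}$$

For quadratics, $x_r-x^\star=S^r(x_0-x^\star)$, where $S=\Pi(I-\eta\nabla^2f)^K|_{\mathcal C}$. This operator is self-adjoint with spectrum in $[0,1]$. By (3),

$$\xi_R\le D^2\max_{t\in[0,1]}t^{2R-2}(1-t^2)\le D^2/R.$$

By (16), $\alpha\xi_R\le D^2\max_{t\in[0,1]}t^{2R-2}(1-t)^2\le D^2/R^2$. The two bounds give $\xi_R\le2\rho D^2$. ∎

### B.4 PROOF OF THEOREM 2

For a nonzero vector $\nu$, the *fold along $\nu$* is the map

$$y\mapsto y-2\langle\nu,y\rangle_+\,\nu/\|\nu\|^2.$$

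It reflects one half-space onto the other. We first show that gradient descent on a single convex function can imitate a sequence of folds. The proof combines two familiar devices: widely separated curvatures (e.g., Gupta et al., 2021) and rotation by many small projections (e.g., Evron et al., 2022).

**Lemma 2.** *Let $\nu_1,\dots,\nu_R$ be nonzero vectors in a Euclidean space $Y$, with pairwise nonnegative inner products. Let $\mathcal F$ apply their folds in order. For every $\varepsilon>0$ there are a finite $\Lambda$ and a $1$-smooth function $G$ on $Y\times\mathbb R^R$ with the following properties.*

- *$G$ is a positive combination of squared hinges $\langle a,\cdot\rangle_+^2$.*
- *For every step-size $h\in(0,1]$, every $K\ge\Lambda/h$ and every $y\in Y$, $K$ gradient steps on $G$ from $(y,0)$ end within $\varepsilon\|y\|$ of $(\mathcal F(y),0)$.*

*Proof.* **Step 1: folds from projections.** Normalize the $\nu_j$, and let $o_1,\dots,o_R$ be the new coordinate directions. For an integer $N\ge3$ and $k\in[N]$, put

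$$\psi_k=k\pi/N,\qquad a_{j,k}=\sin\psi_k\,\nu_j-\cos\psi_k\,o_j.$$

Starting from $(y,0)$, project successively onto the half-spaces $\{\langle a_{j,k},\cdot\rangle\le0\}$, in lexicographic order of $(j,k)$. Suppose a point's component in the plane of $(\nu_j,o_j)$ has radius $\varrho$ and angle $\psi$. Then its inner product with $a_{j,k}$ is $\varrho\sin(\psi_k-\psi)$.

Block $j$ starts with $o_j$-coordinate zero. Let $t$ be the $\nu_j$-coordinate at that time. If $t\le0$, the block does nothing. Otherwise, its $k$-th projection changes the angle from $\psi_{k-1}$ to $\psi_k$ and multiplies the radius by $\cos(\pi/N)$. In both cases, the block subtracts $(1+\cos^N(\pi/N))t_+\nu_j$. This tends to the fold as $N\to\infty$, uniformly on bounded sets. By homogeneity, we can fix $N$ so that the final point is within $\varepsilon\|y\|/2$ of $(\mathcal F(y),0)$.

The resulting polygonal path *never leaves a half-space after being projected onto it*. Within block $j$, this holds because the angle stays in $[\psi_k,\pi]$ after step $k$. After block $j$, it suffices that the $o_j$-coordinate stays zero and the $\nu_j$-coordinate stays nonpositive. Every point of a later block $i$ differs from that block's starting point by $-t'\nu_i+t''o_i$ with $t'\ge0$. Since $\langle\nu_i,\nu_j\rangle\ge0$, both properties persist.

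**Step 2: projections from gradient descent.** Relabel the unit normals as $a_1,\dots,a_{RN}$ and the vertices of the path as $y_0,\dots,y_{RN}$. The vertices have norm at most $\|y\|$. For $\epsilon\in(0,\frac12]$, define the $1$-smooth function

$$G=\tfrac12\sum_i\epsilon^i\langle a_i,\cdot\rangle_+^2.$$

Divide time into phases, with $K_i=\lceil\epsilon^{-i}\log(1/\epsilon)/h\rceil$ steps in phase $i$. In that phase, compare the true iterates with gradient descent on the $i$-th term alone, started at $y_{i-1}$. This reference sequence stays on $[y_{i-1},y_i]$ and ends within $\epsilon\|y\|$ of $y_i$.

On this segment, the earlier terms have zero gradient by Step 1. The later terms have total gradient of norm at most $2\epsilon^{i+1}\|y\|$. Gradient steps on $G$ are nonexpansive, so phase $i$ adds at most

$$(2hK_i\epsilon^{i+1}+\epsilon)\|y\|\le2\epsilon\big(1+\log(1/\epsilon)\big)\|y\|$$

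to the distance from the current vertex. Choose $\epsilon$ so that the total over all phases is at most $\varepsilon\|y\|/2$. The last vertex minimizes $G$, so further steps do not increase the distance to it. Take $\Lambda=\sum_i(1+\epsilon^{-i}\log(1/\epsilon))$. ∎

**The chain of constraints.** For $j\in[R]$, put

$$\beta_j=\frac1{8(R+1-j)}.$$

Harvey et al. (2019) use harmonic coefficients of this kind for the subgradient method. Define the symmetric matrix $\Gamma$ by

$$\Gamma_{jj}=1-2\beta_j,\qquad\Gamma_{ij}=-\beta_{\min\{i,j\}}\quad(i\ne j).$$

After reversing the indices, $\Gamma=I-\frac18(C+C^\top)$, where $(Cx)_k=\frac1k\sum_{i\le k}x_i$. Hardy's inequality (Hardy et al., 1934, Theorem 326) states that $\|Cx\|^2\le4\|x\|^2$. Hence every eigenvalue of $\Gamma$ is at least $\frac12$.

Let $b_j$ be the columns of $\Gamma^{1/2}$, and set $\nu_j=(b_j,-n)\in\mathbb R^R\times\mathbb R^3$. Then

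$$\langle\nu_i,\nu_j\rangle=1-\beta_i>0\quad(i<j),\qquad\|\nu_j\|^2=2(1-\beta_j).\tag{17}$$

**The objectives.** Take $G$ from Lemma 2. For $x,o\in\mathbb R^R$ and $u,u'\in\mathbb R^3$, define

$$F_1(x,u,u',o)=L\,G(x,u,o)+Q(u'),\qquad F_2(x,u,u',o)=L\,G(x,u',o)+Q(u).$$

Both are convex, $L$-smooth and minimized at zero. Start from

$$x=8\Gamma^{-1/2}\mathbf 1,\qquad u=u'=(0,s_0,-s_0),\qquad o=0.$$

The squared norm of this point is at most $128R+4s_0^2\preceq1/\rho$.

**The limiting dynamics.** We first analyze the limit in which a local run applies $\mathcal F$ exactly and moves the argument of $Q$ by $-A$ times itself, where $A=\mathrm{diag}(1,\delta,0)$.

By symmetry, the two models at the start of a round are $(x,u,u',0)$ and $(x,u',u,0)$. Write $u'=(z,s,t)$ and $h_j=\langle b_j,x\rangle-\langle n,u\rangle$. Let the $j$-th fold subtract $p_j\nu_j$, where $p_j\ge0$. Put $q_j=(1-\beta_j)p_j$ and $P=\sum_jp_j$. By (17),

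$$q_j=\Big(h_j-\sum_{i<j}q_i\Big)_+,\qquad\text{so}\qquad\sum_{i\le j}q_i=\max\{0,h_1,\dots,h_j\}.\tag{18}$$

By (14), one round gives

$$x^+=x-\sum_jp_jb_j,\quad u^+=u+(1-\omega)Pn-\omega Au',\quad u'^+=u'+\omega Pn-(1-\omega)Au'.$$

In particular $s^+\ge(1-\delta)s$, so (15) holds. Since $(\Gamma p)_j=q_j-\sum_i\beta_{\min\{i,j\}}p_i$, we also obtain

$$z^+=\omega(cP+z),\tag{19}$$

$$h_j^+=h_j-q_j+\sum_i\beta_{\min\{i,j\}}p_i-(1-\omega)P+\omega(cz+\lambda\delta s).\tag{20}$$

**The invariant.** We claim that at the start of each round $r\le R$ there is an $H\ge1$ such that

$$h_j=H\ \ (j\ge r),\qquad h_j\le H-1\ \ (j<r),\qquad W:=H+z/c\ge8.\tag{21}$$

For $r=1$, this holds with $H=8$ and $z=0$.

Assume (21) in round $r$. By (18), $q_r\ge1$, $q_j=0$ for $j>r$, and $\sum_jq_j=H$. Therefore

$$P-H=\sum_{i\le r}\beta_ip_i\ge\beta_r.$$

By (19), it follows that

$$z^+/c\ge\omega(W+\beta_r).\tag{22}$$

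Suppose now that $r<R$. The sum in (20) equals $P-H$ for $j\ge r$. For $j<r$ it is at most $P-H$, because $\beta_j$ increases with $j$. Also, $h_j-q_j$ equals $H$ for $j>r$ and is at most $H-1$ for $j\le r$. The first two conditions of (21) thus hold in round $r+1$, with

$$H^+=\omega(P+cz+\lambda\delta s)\ge\omega(c^2W+\beta_r+\lambda\delta s)\ge\tfrac14\cdot\tfrac12\cdot8=1.\tag{23}$$

Put $\vartheta=\omega(1+c^2)=(1-\lambda^2)/(1+\alpha)$. By (15),

$$8(1-\vartheta)=16\omega(\alpha+\lambda^2)\le144\omega\lambda^2\le\omega\lambda\delta s.$$

Adding (22) and the first inequality of (23) therefore gives

$$W^+-8\ge\vartheta(W-8)+\tfrac12\beta_r.\tag{24}$$

In particular $W^+\ge8$, which completes the induction.

**The size of the spike.** Unrolling (24), the value of $W$ at the start of round $R$ satisfies

$$W\ge8+\frac1{16}\sum_{k=2}^R\frac{\vartheta^{k-2}}k.$$

For $k\le\min\{R,1/\alpha\}$, we have $\vartheta^k\ge e^{-k(\alpha+2\lambda^2)}\ge e^{-2}$. Hence $W\succeq\ell$, and (22) gives $z^+\succeq\ell$ after round $R$.

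In that round, one coordinate of $\omega(\Delta_1-\Delta_2)$ equals $\omega(cP+z)=z^+$. Thus $\xi_R\succeq\ell^2$. The term $Q$ gives each machine a final loss of at least $\frac L2(z^+)^2\succeq L\ell^2$.

**Returning to finitely many steps.** The limiting trajectory is a finite sequence that depends only on $R$ and $\alpha$. At each of its points $v$, the true local map differs from the limiting one by at most $(\varepsilon+e^{-\gamma LK})\|v\|$, once $\gamma LK$ exceeds the threshold of Lemma 2. The true local map is nonexpansive, and (14) is linear. By induction over the $R$ rounds, the true trajectory is as close as we wish to the limiting one when $\varepsilon$ is small and $\eta LK\ge\Lambda(R,\alpha)$. Both lower bounds therefore persist up to a factor of two.

Rescale the starting point to norm $B$. Next, replace $t_+^2$ in $G$ by the function that vanishes for $t\le0$ and has second derivative $2\min\{1,t_+/\epsilon\}$. This makes the objectives twice differentiable, preserves convexity and $L$-smoothness, and changes the gradients uniformly by $O(L\epsilon)$. Finally, regularize as in Section B.3. For small enough perturbations, the resulting objectives satisfy the theorem. ∎

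### B.5 PROOF OF THEOREM 3

Here $V=0$ and $\tilde y_r=y_r$. For the analysis, let the algorithm continue beyond round $R$. Put $E=\rho D^2$ and $k_0=\min\{R,1/\alpha\}$, and recall that $e_r=y_r-x_r$.

**Step 1: two summable quantities.** Since $g_r\le\phi_r$, (7) gives $\sum_r(g_r+\xi_r)\le D^2$.

For $\alpha>0$, (11) gives $\sum_{r>s}d_r\le4\Psi_s$. Sum this over $s\ge1$, and use (12) and $\xi_r\le d_r$. We obtain $\sum_r(r-1)\xi_r\preceq D^2/\alpha$. Hence, for every $\alpha\in[0,1]$,

$$\sum_rg_r\le D^2,\qquad\sum_r(1+\alpha r)\xi_r\preceq D^2.\tag{25}$$

**Step 2: movement over $k$ rounds.** Let $Z_k(s)=\|x_{s+k}-x_s\|^2$. Nonexpansiveness of the local run and Pythagoras give

$$Z_k(r)+\|e_{r+k}-e_r\|^2=\|y_{r+k}-y_r\|^2\le Z_k(r-1).\tag{26}$$

In particular, $Z_k$ is nonincreasing.

Next, apply (4) with $u=y_s$. Using $\|x_{r-1}-y_s\|^2=\|x_{r-1}-x_s\|^2+\xi_s$ and $\|y_r-y_s\|\ge\|x_r-x_s\|$, we get

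$$\|x_r-x_s\|^2+g_r\le\|x_{r-1}-x_s\|^2+\xi_s+g_s.$$

Summing over $r=s+1,\dots,s+k$ yields

$$Z_k(s)\le k\xi_s+\sum_{i=1}^k(g_s-g_{s+i}).\tag{27}$$

Multiply (27) by $\pi_s=\min\{s,R\}$ and sum over $s\ge1$. Set $\pi_s=0$ for $s\le0$. These weights satisfy

$$\pi_s\le\frac{R(1+\alpha s)}{1+\alpha R},\qquad\pi_s-\pi_{s-i}\le i.$$

By (25) and monotonicity of $Z_k$,

$$\frac{R(R-1)}2Z_k(R-1)\le\sum_s\pi_sZ_k(s)\preceq kR^2E+k^2D^2.$$

Since $k_0D^2\le2R^2E$, we conclude that

$$Z_k(R-1)\preceq kE\qquad\text{for }k\le k_0.\tag{28}$$

**Step 3: dyadic averaging.** Let $\bar e_k=\frac1k\sum_{r=R}^{R+k-1}e_r$. For $k\le k_0$, Cauchy–Schwarz, (26) and (28) give

$$\|\bar e_{2k}-\bar e_k\|^2\le\frac1{4k}\sum_{r\ge R}\|e_{r+k}-e_r\|^2\le\frac{Z_k(R-1)}{4k}\preceq E.$$

Now let $k$ be the largest power of two not exceeding $k_0$.

- If $\alpha R\le1$, then $k>R/2$, and $\|\bar e_k\|^2\le D^2/k\preceq E$.
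- If $\alpha R>1$, then $\alpha k>\frac12$. By (16) and (28), $\|\bar e_k\|^2\preceq E/(\alpha k)\preceq E$.

There are at most $\log_2k_0$ doublings between $\bar e_1=e_R$ and $\bar e_k$. The triangle inequality gives $\|e_R\|\preceq\ell\sqrt E$, which is the first claim.

**Step 4: the last model.** We use the suffix-averaging argument of Shamir & Zhang (2013). Let $A_k=\frac1k\sum_{r=R-k+1}^Rg_r$. For $k<R$, (27) with $s=R-k$ gives $A_k\le g_{R-k}+\xi_{R-k}$. Since $(k+1)A_{k+1}=kA_k+g_{R-k}$, this implies

$$A_k\le A_{k+1}+\frac{\xi_{R-k}}{k+1}.$$

Therefore

$$g_R=A_1\le A_R+\sum_{k=1}^{R-1}\frac{\xi_{R-k}}{k+1}\preceq\frac{D^2}R+\ell^2E\log R.$$

Here we used $\sum_r\xi_r\le D^2$ for the terms with $k\ge R/2$, and the first claim at round $R-k$ for the others.

Finally, smoothness and $\|\nabla f\|^2\le2L'f$ give

$$\mathcal E(\hat v^{\rm last})=f(x_R)\le2f(y_R)+L'\xi_R=\frac{g_R}{\eta K}+L'\xi_R.$$

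Substituting the bounds on $g_R$ and $\xi_R$ proves the second claim. ∎
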